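# Minimax Regret of Greedy Kernel Allocation in a Bandit Problem with Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

For κ-Hölder mean rewards on $[0,1]^d$, Qian and Yang (2016) bounded the regret of randomized allocation with Nadaraya-Watson estimation by $N^{1-1/(3+d/\kappa)}\log^{1/2}N$. They suggested that the suboptimal exponent is inherent in the method. We show that it is not. With one fixed bandwidth, and even with no randomization, the strategy attains the minimax rate $N^{1-1/(2+d/\kappa)}$ with no logarithmic factor. It also attains the faster minimax rate under a margin condition with unknown exponent below one. This holds for the usual product kernels, including the uniform kernel, when $d$ is large enough, and for a bounded modulated version of them in every dimension. For all kernels in the class of Qian and Yang and all $d$, we replace the 3 in the exponent by 8/3.

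**Keywords:** contextual bandit problem, greedy allocation, nonparametric regression, oriented percolation, regret bound

## 1. Introduction

In a bandit problem with covariates, a player sees a covariate, pulls one of $l$ arms, and observes the reward of that arm only. The problem goes back to Woodroofe (1979). An arm that starts with unlucky rewards may never be tried again, so most allocation rules explore deliberately.

The nonparametric version was introduced by Yang and Zhu (2002), who proved consistency of an ε-greedy rule. For κ-Hölder rewards with $\kappa\le1$ and margin exponent α, Rigollet and Zeevi (2010) proved a lower bound of order $N^{1-\kappa(1+\alpha)/(2\kappa+d)}$. Perchet and Rigollet (2013) matched it by arm elimination. Higher and unknown smoothness are treated by Hu et al. (2022) and Gur et al. (2022).

The closest work to ours is Qian and Yang (2016). They analyze the ε-greedy rule with kernel estimates, in which each apparently inferior arm is pulled with probability $\pi_n$. Their Theorem 2 bounds the contribution of round $n$, apart from constants, by
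$$\omega(h_n)+\sqrt{\frac{\log N}{nh_n^d\pi_n}}+\pi_n, \tag{1}$$
where ω is a modulus of continuity and $h_n$ is the bandwidth. Balancing these terms gives the exponent $1-1/(3+d/\kappa)$. They leave open whether this is a limit of the method or of the proof, and expect the former. We know of no better published bound for this strategy. Arya and Sriperumbudur (2023) study ε-greedy rules in a different, reproducing kernel model.

Rules without exploration are known to work in linear models with diverse covariates (Kannan et al., 2018; Bastani et al., 2021) and with very many arms (Jedor et al., 2021). Li et al. (2026) study exploration induced by regularization. In contrast, Slivkins et al. (2025) show that greedy least squares typically fails for Lipschitz rewards on a finite covariate set.

Our main result removes both $\pi_n$ and the logarithm from the middle term of (1). One may then set $\pi_n=0$ and obtain the minimax rate up to a constant. The result covers standard product kernels in high dimension, and a modulated kernel in any dimension. A second result improves the exponent, though not to the minimax value, for all kernels and dimensions.

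The proof rests on the overlap of kernel windows. Different covariate values use different subsamples of the data, and for the kernels above, the estimation errors across a small region behave like Gaussian draws. The best arm therefore looks best on a fixed fraction of the region, and its new observations spread to neighboring regions. Subsampling as a means of exploration appears in Baransi et al. (2014), and a constant probability of optimism drives the analysis of Thompson sampling in Abeille and Lazaric (2017). We also use the contour argument of oriented percolation (Durrett, 1984) and reverse hypercontractivity (Borell, 1982; Mossel et al., 2006).

Section 2 gives the setup and Section 3 the algorithm. Section 4 states the results, and Section 5 lists what remains open. All proofs are in Appendix A.

## 2. Problem Setup

There are $l\ge2$ arms with mean reward functions $f_1,\dots,f_l$ on $[0,1]^d$. Let $\mathcal F_n$ be the history through time $n$. The covariate $X_n$ is independent of $\mathcal F_{n-1}$ and has density $p$. After seeing it, the player pulls arm $I_n$ and receives $Y_n=f_{I_n}(X_n)+\varepsilon_n$. With $f^*=\max_if_i$, the cumulative regret at horizon $N$ is
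$$R_N=\sum_{n=1}^N\big(f^*(X_n)-f_{I_n}(X_n)\big).$$
The modulus of continuity is $\omega(h)=\max_i\sup\{|f_i(x)-f_i(y)|:\|x-y\|_\infty\le h\}$.

## 3. Algorithm

Choose a kernel $K$, a bandwidth $h\in(0,1]$, an integer $n_0$, and numbers $\pi_n$ with $0\le(l-1)\pi_n\le1/2$.

**STEP 1.** Pull the arms in turn, $n_0$ times each. This stage ends at time $t_0=ln_0$.

**STEP 2.** At time $n>t_0$, compute
$$\hat f_{i,n}(x)=\frac{\sum_{j<n:\,I_j=i}Y_jK((x-X_j)/h)}{\sum_{j<n:\,I_j=i}K((x-X_j)/h)}.$$
Any value may be used when the denominator is zero.

**STEP 3.** Let $\hat i_n$ maximize $\hat f_{i,n}(X_n)$, with any tie-breaking rule. Pull each other arm with probability $\pi_n$, and otherwise pull $\hat i_n$. Return to Step 2.

This is the kernel strategy of Qian and Yang (2016), with the bandwidth held fixed over the horizon. Their safeguard against small denominators is not needed. When $\pi_n\equiv0$, the rule is purely greedy after Step 1.

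## 4. Finite-Time Regret Analysis

**Assumption 0.** *There are positive constants $v,c_\varepsilon,\sigma$ such that, conditionally on $(\mathcal F_{n-1},X_n,I_n)$, the error $\varepsilon_n$ has mean zero, variance at least $\sigma^2$, and $k$th absolute moment at most $k!\,v^2c_\varepsilon^{k-2}/2$ for all $k\ge2$.*

The error law may depend on the arm and the covariate. Qian and Yang do not assume the lower bound on the variance. The player can always enforce it by adding an independent $\pm v$ coin flip to each reward when it is recorded.

**Assumption 1.** *The $f_i$ are continuous, and $f^*-f_i\le A$ for all $i$.*

**Assumption 2.** *$0<\underline c\le p\le\overline c$ on $[0,1]^d$.*

**Assumption 3.** *$K$ takes values in $[0,1]$, vanishes outside $[-1,1]^d$, and satisfies $K(u)\ge c_3>0$ for $\|u\|_\infty\le L_1$, where $0<L_1\le1$.*

Up to scaling, Assumption 3 is the kernel condition in Theorem 2 of Qian and Yang.

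### 4.1 The Minimax Rate

**Assumption 4.** *For some $\alpha\in[0,1)$ and $C_\alpha$, we have $P(0<f^*(X_1)-f_i(X_1)\le t)\le C_\alpha t^\alpha$ for all $i$ and $t>0$.*

This margin condition always holds with $\alpha=0$.

Let $K_1:\mathbb R\to[0,1]$ be even, nonincreasing on $[0,\infty)$, positive on $(-1,1)$ and zero outside $[-1,1]$. The uniform, triangular, Epanechnikov and truncated Gaussian kernels qualify. For $0<b<1/2$ and $\lambda>0$, define
$$K_0(u)=\prod_{j=1}^dK_1(u_j),\qquad K_{b,\lambda}(u)=K_0(u)\,\Pi_b(\lambda u_1^2),\qquad \Pi_b(t)=\big(1-\operatorname{dist}(t,\mathbb Z)/b\big)_+ .$$
Both kernels satisfy Assumption 3, and both are Lipschitz if $K_1$ is. Put $\varsigma=\underline c\sigma^2/(\overline cv^2)\le1$.

**Theorem 1.** *Suppose Assumptions 0-2 and 4 hold, and that one of the following holds.*

*(i) $K=K_0$ and $d\ge d_0$, where $d_0$ depends only on $K_1,l,\varsigma$.*

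*(ii) $d\ge1$ and $K=K_{b,\lambda}$, where $b$ is small enough and then λ is large enough, depending only on $d,K_1,l,\varsigma$.*

*Then there are constants $m_*$ and $C$, depending only on $d,l,K$ and the constants in the assumptions, such that for all $N$, $h$, $\{\pi_n\}$ and $n_0\ge m_*h^{-d}$,*
$$ER_N\le Aln_0+CN\Big(h+\omega(h)+\frac1{\sqrt{Nh^d}}\Big)^{1+\alpha}+A(l-1)\sum_{n=1}^N\pi_n .$$

As in (1), the bound has terms for bias, standard error and randomization. Here the standard error has the order it would have if every arm were observed in every round. Randomization appears only as a cost.

**Assumption 5.** *$\omega(h)\le\rho h^\kappa$ for some $\rho>0$ and $\kappa\in(0,1]$.*

Substitution in Theorem 1 gives the following.

**Corollary 1.** *Under the conditions of Theorem 1 and Assumption 5, take $h=N^{-1/(2\kappa+d)}$, $n_0=\lceil h^{-d}\log N\rceil$ and $\pi_n\equiv0$. Then, for $N\ge2$ and a constant $C$ free of $N$,*
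$$ER_N\le CN^{1-\frac{\kappa(1+\alpha)}{2\kappa+d}} .$$
*The same holds for any $\pi_n=O(n^{-\kappa(1+\alpha)/(2\kappa+d)})$.*

No allocation rule has a better worst-case rate. Rigollet and Zeevi (2010, Theorem 4.1) prove a matching lower bound for two arms, uniform covariates and Bernoulli rewards with means near 1/2. For $\alpha=0$, Corollary 1 gives $N^{1-1/(2+d/\kappa)}$. This also improves, by a logarithmic factor, the bound of Qian and Yang (2016, Theorem 4) for their upper confidence bound variant. In case (i), the tuning uses only $N$, $d$ and κ.

### 4.2 General Kernels

**Theorem 2.** *Suppose Assumptions 0-3 and 5 hold, with any $d\ge1$. Let $\delta_0=N^{-1/(8/3+d/\kappa)}$, $h=\delta_0^{1/\kappa+1/(3d)}$ and $n_0=\lceil N\delta_0\log^6N\rceil$. Then, for $N\ge2$ and a constant $C$ free of $N$,*
$$ER_N\le CN^{1-\frac1{8/3+d/\kappa}}\log^6N+A(l-1)\sum_{n=1}^N\pi_n .$$

Thus the exponent $1-1/(3+d/\kappa)$ is not the best possible for any admissible kernel in any dimension.

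## 5. Conclusions

Kernel allocation can be minimax optimal without confidence bounds, arm elimination or randomization. Several questions remain. We have not decided whether the unmodified kernel $K_0$ is minimax optimal in low dimension, where we prove only Theorem 2. The values of $d_0$ and $C$ given by the proof are very large. Our bounds are in expectation and use a known horizon, although restarting at times $2^k$ removes the latter need. Margin exponents $\alpha\ge1$ are not covered.

## Appendix A. Lemmas and Proofs

We measure distance in units of $h$. Let $U_n=X_n/h\in\Omega=[0,1/h]^d$, and regard $f_i$, $\hat f_{i,n}$ and $p$ as functions on Ω. Then $U_n$ has density $h^dp$, and $|f_i(x)-f_i(y)|\le\lceil\|x-y\|_\infty\rceil\,\omega(h)$. Define
$$S_{i,n}(x)=\sum_{j\le n:\,I_j=i}\varepsilon_jK(x-U_j),\qquad M_{i,n}(x)=\sum_{j\le n:\,I_j=i}K(x-U_j).$$
Whenever $M_{i,n}(x)>0$,
$$\big|\hat f_{i,n+1}(x)-f_i(x)-S_{i,n}(x)/M_{i,n}(x)\big|\le\omega(h). \tag{2}$$

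A round $n>t_0$ is *greedy* if $I_n=\hat i_n$. The other rounds contribute at most $At_0+A(l-1)\sum_n\pi_n$ to $ER_N$. We may assume $t_0<N$.

Constants $C,c>0$ may change from line to line and never depend on $N,h,n_0$ or $\{\pi_n\}$. We write $C_0$ for absolute constants, $|G|$ for volume, and $G^+$ for the sup-norm 1-neighborhood of $G$. Finally, $\ell=\log N$.

### A.1 Propagation of Accurate Estimates

**Lemma 1.** *(a) There is $c_1>0$ such that for fixed $i$, $x$, $s\ge1$ and $0<\delta\le A$,*
$$P\big(\exists n:\ M_{i,n}(x)\ge c_3s,\ |S_{i,n}(x)|\ge\delta M_{i,n}(x)\big)\le2e^{-c_1s\delta^2}.$$
*(b) Let $a_j\in[-1,1]$ be determined by $(\mathcal F_{j-1},X_j,I_j)$. With probability at least $1-N^{-10}$, for all $n\le N$,*
$$\Big|\sum_{j\le n}a_j\varepsilon_j\Big|\le C\Big(\ell\sum_{j\le n}a_j^2\Big)^{1/2}+C\ell .$$

**Proof of Lemma 1.** For $0<t\le1/(2c_\varepsilon)$, Assumption 0 makes $\exp(\pm t\sum a_j\varepsilon_j-t^2v^2\sum a_j^2)$ a supermartingale. So with probability at least $1-2e^{-y}$, we have $|\sum a_j\varepsilon_j|<tv^2\sum a_j^2+y/t$ at all times. For (a), use $K^2\le K$, $t=c\delta$ with $tv^2\le\delta/2$, and $y=t\delta c_3s/2$. For (b), take $y=C\ell$ and a union bound over $t=2^{-r}/(2c_\varepsilon)$, $0\le r\le\log_2N$. □

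Let $G\subset\Omega$ be a box with sides at least 1. Divide it into a grid of $J\le C|G|$ *bins* with sides in $[L_1/4,L_1/2]$. Fix $x_0\in G$ and an integer $s\ge1$. Fix a positive $\delta\in[\omega(h),A]$ such that $|f_i-f_i(x_0)|\le\delta$ on $G$ for all $i$. Label the arms so that arm 1 is optimal at $x_0$.

The *good* arms form the smallest set that contains arm 1 and, together with any arm $i$, every $i'$ with $f_{i'}(x_0)\ge f_i(x_0)-6\delta$. A good arm has regret at most $6(l-1)\delta+2\delta\le6l\delta$ on $G$. A bin is *seeded* once some good arm has been pulled $s$ times in it. Let τ be the first time $n\ge t_0$ at which a bin is seeded, capped at $N$.

A greedy round with $U_n\in G$ is *regular* if both of the following hold:

- Arm $I_n$ already has $s$ pulls in the bin of $U_n$.
- Every arm with $M_{i,n-1}(U_n)\ge c_3s$ has $|S_{i,n-1}(U_n)|<\delta M_{i,n-1}(U_n)$.

At most $lJs$ rounds violate the first condition. For the second, apply Lemma 1(a), using that $U_n$ is independent of the past. This gives
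$$E\,\#\{\text{irregular greedy rounds in }G\}\le C\Xi,\qquad \Xi=|G|\big(s+Nh^de^{-c_1s\delta^2}\big). \tag{3}$$

**Lemma 2.** *The expected number of greedy rounds in $G$ with regret above $6l\delta$ is at most $C|G|\,(h^dE(\tau-t_0)+\Xi)$.*

**Proof of Lemma 2.** Consider a regular round in a bin that equals or adjoins a bin already seeded by an arm $i$. Both $i$ and $I_n$ have $M(U_n)\ge c_3s$. By (2), their estimates are within $3\delta$ of their means at $x_0$. Hence $I_n$ is good, and the current bin is seeded.

At time τ, order the bins as $P_1,\dots,P_J$ so that $P_1$ is seeded and each later bin adjoins an earlier one. Let $\tau_1=\tau$, and let $\tau_r$ be the first regular round in $P_r$ after $\tau_{r-1}$, capped at $N$. Each round in $(\tau_{r-1},\tau_r]$ is a greedy round in $P_r$ with conditional probability at least $ch^d$. For each $r$, all but at most one of those greedy rounds are irregular. So (3) gives $h^dE(\tau_J-\tau)\le C\Xi$.

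After $\tau_J$, every regular round pulls a good arm. The expected number of visits to $G$ in $(t_0,\tau_J]$ is at most $\overline c|G|h^dE(\tau_J-t_0)$. Adding the irregular rounds proves the lemma. □

### A.2 Properties of the Kernels

Let $W$ be a translate of $[0,8d]\times[0,4d]^{d-1}$, so that $|W^+|\le2|W|$. Write $\langle g\rangle=|W|^{-1}\int_Wg$ and $\langle B\rangle=\langle1_B\rangle$. Let $\varphi_1,\varphi_0,\varphi$ be the probability densities proportional to $K_1^2,K_0^2,K^2$. All three are even. Hats denote Fourier transforms.

**Lemma 3.** *(a) There is $c_K\in(0,1)$, depending only on $K_1$, such that with $\gamma=c_Kd^{-4}$, all $B,B'\subset W$ with $\langle B\rangle,\langle B'\rangle\ge1/4$ satisfy*
$$\langle1_{B'}\,(\varphi_0*1_B)\rangle\ge\gamma-\langle W\setminus(B\cup B')\rangle .$$
*(b) For $0<y\le1$, let $\Gamma(y)=\inf\{\langle g\,(\varphi_0*g)\rangle:0\le g\le1_W,\ \langle g\rangle\ge y\}$. For each $a\in(0,1)$ there is $\epsilon>0$, depending only on $a$ and $K_1$, such that $\Gamma(y)\ge a^d(y/2)^{1/\epsilon}$.*

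**Proof of Lemma 3.** (a) Adding $W\setminus(B\cup B')$ to $B'$ raises the left side by at most the relative volume of that set. We can then shrink the two sets to a partition of $W$ whose parts have relative volume at least 1/4. So it suffices to treat such a partition.

Let $\mathsf P$ be convolution with $\varphi_0$, reflected at the faces of $W$. Its eigenfunctions are products of cosines, with eigenvalues $\prod_j\hat\varphi_1(\pi n_j/D_j)$, where $D_j\le8d$ are the side lengths. Since $\varphi_1$ is a density, $|\hat\varphi_1(\xi)|\le1-c\min(\xi^2,1)$. The spectral gap is therefore at least $cd^{-2}$, and $\langle1_{B'}\mathsf P1_B\rangle\ge cd^{-2}$. Here $c$ depends only on $K_1$.

Let $\nu(x)$ count the coordinates of $x$ within distance 1 of a face. By monotonicity of $\varphi_1$, reflection at most doubles the kernel in those coordinates. So $\mathsf P1_B\le2^\nu(\varphi_0*1_B)$. Also $\langle4^\nu\rangle\le(1+3/(2d))^d\le5$. Since $\varphi_0*1_B\le1$, Cauchy-Schwarz gives
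$$\langle1_{B'}\mathsf P1_B\rangle^2\le5\langle1_{B'}(\varphi_0*1_B)\rangle .$$

(b) For small $t>0$, let $\psi_0$ be the density of the difference of two independent uniform variables on $[-t/2,t/2]$. Let $\psi_1(u)=\varphi_1(|u|+t)/Z_t$ be normalized to a density, so that $Z_t\to1$ as $t\to0$. Then $\psi_0*\psi_1\le\varphi_1/Z_t$ and $\psi_0\le\varphi_1/(t\varphi_1(t))$. Choosing $t$ small and then $\epsilon<1/2$ small, we get
$$\varphi_1\ge a\,[\epsilon\psi_0+(1-\epsilon)\psi_0*\psi_1].$$

Let $u$ have density $\psi_1^{\otimes d}$, and let ζ be uniform on $[-t/2,t/2]^d$. For $e\in\{\pm1\}^d$ put $F_{z,u}(e)=E_\zeta\,g(z+(e_ju_j/2)_j+\zeta)$. Let $e$ be uniform, and let $e'$ agree with $e$ in each coordinate independently with probability ε. The last display gives
$$\int g\,(\varphi_0*g)\ge a^dE_u\int E_{e,e'}[F_{z,u}(e)F_{z,u}(e')]\,dz .$$

We use the following inequality (Mossel et al., 2006, Corollary 3.3). If $e''$ is a copy of $e$ with coordinatewise correlation $1-q$, where $0<q<1$, and if $F,F'\ge0$, then $E[F(e)F'(e'')]\ge\|F\|_q\|F'\|_q$.

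Take $e''=-e'$ and $q=2\epsilon$. Since $0\le F_{z,u}\le1$, the integrand is at least $(E_eF_{z,u})^{1/\epsilon}$. As a function of $z$, $E_eF_{z,u}$ is supported in $W^+$ and has integral $\int g$. Jensen's inequality on $W^+$ finishes the proof. □

With a small absolute constant $c_0$, set
$$T=\lceil4/\gamma\rceil,\qquad y_0=\frac{7^{-l}\gamma}{64\,lT},\qquad\theta=\frac{\varsigma\,\Gamma(y_0)}6,\qquad\eta=\Big(\frac{c_07^{-l}\gamma\theta}{l}\Big)^2. \tag{4}$$
These depend only on $d,K_1,l,\varsigma$. Taking $g=y_01_W$ shows that $\theta\le\varsigma y_0^2/6$. Since $a$ in Lemma 3(b) is arbitrary, $\log(1/\eta)=o(d)$ as $d\to\infty$.

Identify opposite faces of $W^+$ to form a torus. Let $D\ge1$ be the number of its frequencies ξ with $|\hat\varphi_0(\xi)|>\eta$. Let $\beta^2=\|K\|_1^2/(|W|\,\|K\|_2^2)$.

**Lemma 4.** *In both cases of Theorem 1,*
$$\sup_\xi|\hat\varphi(\xi)-\hat\varphi_0(\xi)|\le\eta\qquad\text{and}\qquad D\beta^2\le\eta^4. \tag{5}$$

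**Proof of Lemma 4.** (i) Here $\varphi=\varphi_0$. By Plancherel's theorem and dominated convergence, the convolution powers satisfy $\|\varphi_1^{*r}\|_2\to0$. Fix $r$ with $\|\varphi_1^{*r}\|_2^2\,\|K_1\|_1^2/\|K_1\|_2^2\le1/2$. For $d\ge r$, Parseval's identity on the torus gives
$$D\le\eta^{-2r}\sum_\xi|\hat\varphi_0(\xi)|^{2r}=\eta^{-2r}|W^+|\,\|\varphi_1^{*r}\|_2^{2d}.$$
So $D\beta^2\le2^{1-d}\eta^{-2r}$, which is at most $\eta^4$ for large $d$.

(ii) The functions $\Pi_b$ and $\Pi_b^2$ have means $b$ and $2b/3$ over a period. Approximate them uniformly by trigonometric polynomials. For $g=K_1$ or $K_1^2$ and an integer $n\ne0$, van der Corput's lemma gives
$$\int g(u)e^{\mathrm i(2\pi n\lambda u^2-\xi u)}du=O(\lambda^{-1/2})$$
uniformly in ξ. So, as $\lambda\to\infty$, $\hat\varphi\to\hat\varphi_0$ uniformly and $\beta^2\to(3b/2)\|K_0\|_1^2/(|W|\|K_0\|_2^2)$. Neither $D$ nor η depends on $b$ or λ, and (5) follows. □

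We record one consequence. There is a set $\mathcal N$ of at most $(3/\eta)^D$ functions $W\to[0,1]$ such that
$$\min_{\phi\in\mathcal N}\langle|\varphi*g-\phi|\rangle\le5\eta\qquad\text{for every }g:\mathbb R^d\to[0,1]. \tag{6}$$
Indeed, on $W$ the convolution agrees with convolution on the torus. In normalized $L^2$ of the torus, (5) places it within $2\eta$ of the unit ball of a fixed $D$-dimensional space. Take an η-net of that ball, restrict to $W$, and truncate to $[0,1]$.

### A.3 Proof of Theorem 1

Let $\delta_N=h+\omega(h)+(Nh^d)^{-1/2}$, $t_k=2^kt_0$ and $m_k=t_kh^d$. Thus $m_0\ge m_*$. With the kernel fixed, we will take $m_*\ge1$ large and a constant $c_2\le1$ small. Let $k^*$ be the largest $k$ with $m_k\le c_2\delta_N^{-2}$, or 0 if there is none. Then
$$t_{k^*}\le N,\qquad m_{k^*}\ge c_2\delta_N^{-2}/2,\qquad k^*\le2\log_2(1/h).$$
We may assume $h$ is below a small constant, since otherwise the theorem follows from $R_N\le AN$.

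Fix a cube $Q_0\subset\Omega$ with side $4d$ and center $x_0$, and let arm 1 be optimal at $x_0$. Let $Q_z$ be its translate by $4dz$ along the first axis, toward the farther face of Ω. For small $h$, these cubes lie in Ω for $0\le z\le k^*$.

For $x\in\Omega$ define
$$q_{i,n}(x)=P(I_n=i\mid\mathcal F_{n-1},U_n=x),$$
$$\mu_{i,n}(x)=\sum_{j\le n}q_{i,j}(x)\,\frac{p(x)\,E(\varepsilon_j^2\mid\mathcal F_{j-1},U_j=x,I_j=i)}{\overline cv^2},$$
and set both to zero outside Ω. The fraction lies in $[\varsigma,1]$.

A *site* is a pair of integers $z,k\ge0$ with $z+k\le k^*$. It is *alive* if $\varphi*\mu_{1,t_k}\ge2\theta t_k$ on at least half of $Q_z$, and *dead* otherwise. Every site with $k=0$ is alive. Indeed, $\mu_{1,t_0}\ge\varsigma n_0\ge2\theta t_0$ on Ω, and at least half of $Q_z$ is at distance 1 or more from its boundary.

For a site with $k\ge1$, take $W=W_z=Q_z\cup Q_{z+1}$. For $n\le t_k$, put
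$$Z_{i,n}=\frac{S_{i,n}}{v\|K\|_2\sqrt{\overline cm_k}},\qquad V_{i,n}=\frac{\varphi*\mu_{i,n}}{t_k}.$$
For each $x$, $Z_{i,n}(x)$ is a martingale with predictable variation $V_{i,n}(x)$. Write $Z_n,V_n$ for the vectors over $i$. Only one coordinate of $Z_n$ changes in each round.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is 0 on $(-\infty,1/2]$ and 1 on $[1,\infty)$. For $u\ge0$, let $H(y,u)=E\chi((y+\sqrt u\,\mathsf g)/\sqrt\theta)$, where $\mathsf g$ is standard normal. Then
$$\partial_uH=\tfrac12\partial_y^2H,\qquad|\partial_y^rH|\le C_0\theta^{-r/2}\ \ (r\le4),\qquad H(0,u)\ge1/7\ \ (u\ge\theta). \tag{7}$$

Given $\phi\in\mathcal N$ and $w_1,\dots,w_l\in\sqrt\eta+\mathcal N$, define for $u\le w(x)$ coordinatewise
$$\Psi_x(y,u)=H(y_1,w_1(x)-u_1)\prod_{i\ge2:\ w_i(x)\ge\theta}H(-y_i,w_i(x)-u_i).$$
Averaging over $x\in W$, define
$$\xi_n=\big\langle\phi\,1\{V_n\le w\}\,[\Psi(Z_n,V_n)-\Psi(Z_{n-1},V_n)]\big\rangle .$$
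To this finite family of sequences add one more, $\xi_n=\eta\,1\{U_n\in W^+\}/(\overline c|W^+|m_k)$. The site is *bad* if some sequence in the family has
$$\max_{n\le t_k}\Big|\sum_{j\le n}\big(\xi_j-E(\xi_j\mid\mathcal F_{j-1})\big)\Big|\ge\eta .$$

**Lemma 5.** *For any fixed set $\mathcal B$ of sites with $k\ge1$, the probability that all are bad is at most $6^{-4|\mathcal B|}$.*

**Proof of Lemma 5.** By (7), and for $m_*$ large, every sequence at site $(z,k)$ satisfies
$$|\xi_n|\le\Lambda m_k^{-1/2}(|\varepsilon_n|+v)\,1\{U_n\in W_z^+\},\qquad\Lambda=\frac{C_0\beta}{v\sqrt{\theta\overline c|W|}} .$$
Choose one sequence and one sign at each site of $\mathcal B$. There are at most $(4(3/\eta)^{D(l+1)})^{|\mathcal B|}$ choices. Stop each signed martingale when it reaches η, or at $t_k$, and add them.

Before centering, the sum has increments $\bar\xi_n$ with $|\bar\xi_n|\le a_n(U_n)(|\varepsilon_n|+v)$, where
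$$a_n(x)=\Lambda\sum_{(z,k)\in\mathcal B}m_k^{-1/2}\,1\{x\in W_z^+,\ n\le t_k\}.$$
A point lies in at most four of the $W_z^+$. Hence $a_n\le C_0\Lambda m_0^{-1/2}$, and
$$v^2\sum_nEa_n(U_n)^2\le4v^2\Lambda^2\overline c|W^+|\sum_{(z,k),(z,k')\in\mathcal B}2^{-|k-k'|/2}\le C_0\beta^2|\mathcal B|/\theta .$$

For a fixed $t>0$ and $m_*$ large enough, Assumption 0 bounds the conditional log moment generating function of the centered increment by
$$\tfrac12t^2E\big(\bar\xi_n^2e^{t|\bar\xi_n|}\mid\mathcal F_{n-1}\big)\le3t^2v^2Ea_n(U_n)^2 .$$
Take $t$ to be a small absolute multiple of $\eta\theta/\beta^2$. The sum then reaches $\eta|\mathcal B|$ with probability at most $\exp(-\eta^2\theta|\mathcal B|/(C_0\beta^2))$.

By (4) and (5), $\eta^2\theta/\beta^2\ge D\eta^{-3/2}$ and $l\le\eta^{-1/2}$. For $c_0$ small, the union bound over the choices gives the claim. □

At a given site, let
$$F_n=\{x\in W:\ Z_{1,n}(x)>\sqrt\theta/2,\text{ and }Z_{i,n}(x)<0\text{ for all }i\ge2\text{ with }V_{i,n}(x)\ge\theta\},$$
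and let $O_n=\{x\in W:V_{1,n}(x)\ge\theta\}$. The sets $O_n$ increase with $n$.

**Lemma 6.** *If the site is not bad, then for all $n\le t_k$ and $B\subset W$,*
$$\langle(\varphi*1_B)1_{F_n}\rangle\ge7^{-l}\big(\langle(\varphi*1_B)1_{O_n}\rangle-\gamma/4\big).$$

**Proof of Lemma 6.** First fix any φ and $w$ in the family. Let $\Phi_n(x)=\Psi_x(Z_{n'}(x),V_{n'}(x))$, where $n'$ is the last time up to $n$ with $V_{n'}(x)\le w(x)$. The increment of $\langle\phi\Phi_n\rangle$ is $\xi_n$ plus the predictable term
$$\xi_n'=\big\langle\phi\,1\{V_n\le w\}\,[\Psi(Z_{n-1},V_n)-\Psi(Z_{n-1},V_{n-1})]\big\rangle .$$

Expand both terms about $(Z_{n-1},V_n)$. The first-order term in $Z$ has conditional mean zero, and there are no mixed second-order terms in $Z$. By the heat equation in (7), the conditional mean of the second-order term in $Z$ cancels the first-order term in $V$. The increments satisfy $\Delta V_{i,n}\le1/t_k$ and $E(|\Delta Z_{i,n}|^3\mid\mathcal F_{n-1})\le Ct_k^{-1}m_k^{-1/2}$. Therefore
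$$|E(\xi_n\mid\mathcal F_{n-1})+\xi_n'|\le Ct_k^{-1}m_k^{-1/2}.$$
For $m_*$ large, these terms sum to at most η. So at a site that is not bad,
$$\langle\phi\Phi_n\rangle\ge\langle\phi\Phi_0\rangle-2\eta\qquad\text{for all }n\le t_k\text{ and all }\phi,w. \tag{8}$$

Now fix $n$ and $B$. By (6), choose $\phi$ within $5\eta$ of $\varphi*1_B$, and $w_i-\sqrt\eta$ within $5\eta$ of $V_{i,n}$. Outside a set of relative volume at most $5l\sqrt\eta$, we have $0\le w_i-V_{i,n}\le2\sqrt\eta$ for all $i$. At such points $n'=n$, and $V_{i,n}\ge\theta$ implies $w_i\ge\theta$. Hence (7) gives
$$\Phi_0\ge7^{-l}1_{O_n},\qquad\Phi_n\le1_{F_n}+C_0l\sqrt\eta/\theta .$$
Insert these in (8). The total error is at most $C_0l\sqrt\eta/\theta$, which is at most $7^{-l}\gamma/4$ by (4). □

**Lemma 7.** *Let $k\ge1$. If $(z,k)$ is not bad, and $(z,k-1)$ or $(z+1,k-1)$ is alive, then $(z,k)$ is alive.*

**Proof of Lemma 7.** We first compare the estimates on $F_n$. The extra sequence in the family gives $M_{1,n}\le2\overline c|W^+|m_k$ on $W$. So $S_{1,n}/M_{1,n}\ge cm_k^{-1/2}$ on $F_n$. Since $z+k\le k^*$, we also have on $W$
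$$f^*-f_1+2\omega(h)\le C(z+2)\delta_N\le C\sqrt{c_2}\,(z+2)2^{-z/2}m_k^{-1/2}.$$
Take $c_2$ small. Then by (2), on $F_n$ arm 1 has a strictly larger estimate than every arm $i\ge2$ with $V_{i,n}\ge\theta$. Thus for $t_0<n\le t_k$, on $W$,
$$q_{1,n}+\sum_{i\ge2}q_{i,n}1\{V_{i,n-1}<\theta\}\ge\tfrac121_{F_{n-1}}. \tag{9}$$

Next we bound the terms with $i\ge2$. Fix $i$, and let $g_n=t_k^{-1}q_{i,n}1\{V_{i,n-1}<\theta\}1_W$ and $g=\sum_{n\le t_k}g_n$. Where $g_n>0$, we have $\varphi*\sum_{j\le n}g_j\le\theta/\varsigma+1/t_k\le2\theta/\varsigma$ for $m_*$ large. By the symmetry of $\varphi$ and (5),
$$\langle g\,(\varphi_0*g)\rangle\le2\sum_n\Big\langle g_n\Big(\varphi*\sum_{j\le n}g_j\Big)\Big\rangle+\eta\le5\theta/\varsigma<\Gamma(y_0).$$
Hence
$$\langle g\rangle<y_0. \tag{10}$$

Now suppose $(z,k)$ is dead. The alive site at level $k-1$ gives $\langle O_{t_{k-1}}\rangle\ge1/4$. Cut $(t_{k-1},t_k]$ into $T$ intervals of at least $t_k/(4T)$ rounds each. One of them, $(n_1,n_2]$, has $\langle O_{n_2}\setminus O_{n_1}\rangle\le1/T$.

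Let $B=\{x\in W:V_{1,n_2}(x)<2\theta\}$. Then $\langle B\rangle\ge1/4$ because the site is dead, and $W\setminus(B\cup O_{n_1})\subset O_{n_2}\setminus O_{n_1}$. Lemma 3(a) and (5) give
$$\langle(\varphi*1_B)1_{O_{n_1}}\rangle\ge\gamma-1/T-\eta\ge\gamma/2 .$$
By Lemma 6, $\langle(\varphi*1_B)1_{F_{n-1}}\rangle\ge7^{-l}\gamma/4$ for $n_1<n\le n_2$. With (9) and (10), this yields
$$\frac{2\theta}\varsigma\ge\frac{\langle1_BV_{1,n_2}\rangle}\varsigma\ge\frac1{t_k}\sum_{n_1<n\le n_2}\langle(\varphi*1_B)q_{1,n}\rangle\ge\frac{7^{-l}\gamma}{32T}-ly_0=ly_0 .$$
This contradicts $\theta\le\varsigma y_0^2/6$. □

**Lemma 8.** *For $G=Q_0^+\cap\Omega$ and any $s\ge1$, the time τ of Section A.1 satisfies $E(\tau-t_0)\le CNs\delta_N^2$.*

**Proof of Lemma 8.** We first show that for $k'\le k\le k^*$,
$$P\big((0,k'),\dots,(0,k)\text{ are all dead}\big)\le4^{-(k-k')}. \tag{11}$$
Represent each site $(z,j)$ with $z+j\le k$ by the unit square centered at $(z,k-z-j)$. Its two predecessors in Lemma 7 are its north and east neighbors. On the event in (11), take the edge-connected cluster of dead squares containing the origin, and fill its holes. The boundary is a simple lattice circuit through the west edge of the origin square, of some length $L\ge2(k-k')+4$. There are at most $3^L$ such circuits.

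Half of the edges of the circuit face north or east. The square inside such an edge is dead, so its level is at least 1. Its predecessor across the edge is alive. By Lemma 7, the square is bad. A circuit therefore determines at least $L/4$ bad sites, and by Lemma 5 it occurs with probability at most $6^{-L}$. Summing over $L$ proves (11).

Next we show that
$$P(\tau>t_k)\le C(s/m_k)^{3/2},\qquad0\le k\le k^*. \tag{12}$$
We may assume that $y=m_k/s$ exceeds a large constant. Let $k'\ge0$ be the least level with $m_{k'}\ge sy^{1/4}$. If $k'=0$, the event in (11) is empty. Otherwise its probability is at most $(m_{k'}/m_k)^2\le4y^{-3/2}$.

Let $\mathsf N$ be the number of pulls of arm 1 in $G$ by time $t_k$, and let $\mathsf A$ be its compensator. Off the event in (11),
$$\mathsf A\ge\underline ch^d\int_{Q_0}\varphi*\mu_{1,t_k}\ge csy^{1/4}.$$
On the other hand, $\tau>t_k$ implies $\mathsf N<Js$, and here $J\le C$. Since $E\exp(\mathsf A/2-\mathsf N)\le1$, both happen with probability at most $\exp(Js-csy^{1/4}/2)\le Cy^{-3/2}$. This proves (12).

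Finally, using (12) when $m_k\ge s$ and the trivial bound otherwise,
$$E(\tau-t_0)\le\sum_{k<k^*}t_kP(\tau>t_k)+NP(\tau>t_{k^*})\le Csh^{-d}+CNs/m_{k^*}\le CNs\delta_N^2 .\qquad\square$$

**Proof of Theorem 1.** Cover Ω by cubes of side $4d$ inside Ω, with almost every point in at most $2^d$ of them. For $j\ge0$ with $\delta=2^j\cdot4d\,\delta_N\le A$, take $s=\lceil2(j+1)/(c_1\delta^2)\rceil$. Then $e^{-c_1s\delta^2}\le4^{-j}$ and $s\delta_N^2\le C(j+1)4^{-j}$. Also $Nh^d\delta_N^2\ge1$. By Lemmas 2 and 8, each cube has in expectation at most $CNh^d(j+1)4^{-j}$ greedy rounds with regret above $6l\delta$.

Suppose a cube contains a point at which $f^*-f_i\in(6l\delta,12l\delta]$. Then $f^*-f_i\in(0,14l\delta]$ on the whole cube. By Assumptions 2 and 4, there are at most $Ch^{-d}\delta^\alpha$ such cubes. This count follows Rigollet and Zeevi (2010).

Rounds with regret at most $24ld\,\delta_N$ contribute at most $CN\delta_N^{1+\alpha}$, by Assumption 4. So all greedy rounds together contribute at most
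$$CN\delta_N^{1+\alpha}\Big(1+\sum_{j\ge0}(j+1)2^{-j(1-\alpha)}\Big).$$
The series converges because $\alpha<1$. □

### A.4 Proof of Theorem 2

We may assume $N$ is large. Let $G\subset\Omega$ be a cube of volume $\delta_0^{-1/3}$. Its side in the original scale is $\delta_0^{1/\kappa}$. Use the notation of Section A.1 with $\delta\in[(1+\rho)\delta_0,A]$ and $s=\lceil C\ell\delta^{-2}\rceil$, where $C$ is large enough that $s\ge\ell$ and $\Xi\le2|G|s$. Note that
$$Nh^d=\delta_0^{-7/3},\qquad m_0=t_0h^d\ge\delta_0^{-4/3}\ell^6 .$$

**Lemma 9.** *With probability at least $1-1/N$, the set $\{x\in G:S_{1,n}(x)>0\}$ has volume at least 1 for all $t_0\le n<\tau$.*

**Proof of Lemma 9.** Write $S_n=S_{1,n}$. All integrals are over the points of $G$ at distance at least 1 from its boundary. Put
$$u_j=1\{I_j=1\}\int K^2(x-U_j)\,dx,\qquad\mathcal M_n=\sum_{j\le n}u_j,\qquad y_n=\int|S_n| .$$
Let $b_1=C\sqrt{s\ell}$ and $b_0=C\sqrt{m_0\ell}$. There is nothing to prove if $\tau=t_0$. Otherwise, the following hold outside an event of probability $O(N^{-2})$.

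1. Each bin has between $cm_0$ and $Cm_0$ pulls of arm 1 at time $t_0$, by Chernoff's bound. In particular, $\mathcal M_{t_0}\ge c|G|m_0$.

2. Outside a set of $x$ of volume at most $N^{-6}$, we have $|S_n|\le b_1$ for $n<\tau$ and $|S_n|\le b_0$ for $n\le t_0$. This follows from Lemma 1(b), Fubini's theorem and Markov's inequality. Also $\max_{j\le N}|\varepsilon_j|\le N$, so the exceptional set adds at most 1 to $\int|S_n|$ and to $\int S_n^2$.

3. For all $n$, $\sum_{j\le n}u_j\varepsilon_j^2\ge\sigma^2\mathcal M_n/2-C\ell$. Indeed, $\exp(t\sum u_j(\sigma^2/2-\varepsilon_j^2))$ is a supermartingale for a small constant $t$.

4. Let $a_j=1\{I_j=1\}\int g_j(x)K(x-U_j)\,dx$, where $g_j$ is $1$, or $1\{j>t_0\}\operatorname{sign}S_{t_0}$, or $S_{j-1}/b_1$. Then for $n<\tau$,
$$\Big|\sum_{j\le n}a_j\varepsilon_j\Big|\le e_n:=C\big(\sqrt{\ell\mathcal M_n}+\ell\big).$$
The same holds for $g_j=S_{j-1}/b_0$ and $n\le t_0$. To see this, apply Lemma 1(b) to a multiple of $a_j1\{a_j^2\le Cu_j\}$. By item 2 and Cauchy-Schwarz, the indicator equals 1 in the stated ranges.

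For $g_j=S_{j-1}/b_1$, we have $\int S_n^2=\sum u_j\varepsilon_j^2+2b_1\sum a_j\varepsilon_j$. Also $\int S_n^2\le b_1y_n+1$ for $n<\tau$. Items 3 and 4 then give
$$\mathcal M_n\le C(b_1y_n+b_1^2\ell),\qquad\text{and hence}\qquad e_n\le y_n/2+Cb_1\ell .$$
The same argument with $b_0$ at time $t_0$, together with item 1, gives
$$y_{t_0}\ge c|G|\sqrt{m_0/\ell}\ge c\,\delta_0^{-1}\ell^{5/2}.$$

The first two choices of $g_j$ give $|\int S_n|\le e_n$ and $y_n\ge y_{t_0}-e_n$. Therefore
$$\int S_n^+\ge(y_n-e_n)/2\ge y_{t_0}/6-Cb_1\ell\ge b_1+1,$$
because $b_1\ell\le C\delta_0^{-1}\ell^2$. By item 2, $S_n$ is positive on a set of volume at least 1. □

**Proof of Theorem 2.** Consider a greedy round $t_0<n\le\tau$ with $U_n\in G$ and $S_{1,n-1}(U_n)>0$. By (2), $\hat f_{1,n}(U_n)\ge f_1(x_0)-2\delta$. If the round were regular, $I_n$ would be good and its bin would be seeded by time $n-1<\tau$. So the round is irregular.

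Whenever the set in Lemma 9 has volume at least 1, the next round is of this kind with conditional probability at least $ch^d$. Lemma 9 and (3) thus give $ch^d(E(\tau-t_0)-1)\le C\Xi$. By Lemma 2, $G$ has in expectation at most $C|G|^2s$ greedy rounds with regret above $6l\delta$.

Cover Ω by at most $Ch^{-d}/|G|$ such cubes. The expected total number of these rounds is at most
$$Ch^{-d}|G|s\le CN\ell\,\delta_0^2/\delta^2 .$$
Summing over $\delta=2^j(1+\rho)\delta_0$, the greedy rounds contribute at most $CN\delta_0\ell$. The initial stage contributes at most $CN\delta_0\ell^6$, which completes the proof. □
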